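# The monotone complexity of parity games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the winner of a parity game on $N$ vertices, as a function of the edges, has worst-case monotone Boolean circuit complexity $N^{\Theta(\log N/\log\log N)}$. Parity games were recently solved in polynomial time by the method behind strongly polynomial linear programming. Our lower bound is unconditional and shows that no circuit of AND and OR gates can match that result. Our upper bound is nonuniform. It is smaller than the known lower bound for separating automata and universal trees.

## 1 Introduction

Does a fast algorithm for parity games have to use negation? The problem itself is monotone. Giving the player Even another edge, or taking one from her opponent Odd, can only help her. The quasipolynomial algorithms of Calude, Jain, Khoussainov, Li and Stephan [3] and of Jurdziński and Lazić [11] respect this structure. They yield circuits of $N^{O(\log N)}$ AND and OR gates. OpenAI [15, Section 9] has now obtained polynomial time, through a price search that branches on the signs of differences. We determine how much of this improvement is available without negation. The answer is a factor of order $\log\log N$ in the exponent.

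Fix $N$ vertices, each with an owner and a priority in $[N]=\{1,\dots,N\}$, and fix a starting vertex. The input has one bit for each ordered pair of vertices. An edge leaving a vertex of Even is present when its bit is one. An edge leaving a vertex of Odd is present when its bit is zero. The owner of the current vertex chooses the next edge, and a player with no edge loses. Even wins an infinite play when the largest priority seen infinitely often is even.

A *monotone circuit* consists of input bits, constants, and binary AND and OR gates. We call all these nodes gates and count them in the size. Let $M(N)$ be the least size sufficient to decide whether Even wins, maximized over the owners, priorities and starting vertex. Logarithms have base two.

**Theorem 1 (Monotone complexity of parity games).** *There are constants $c_0,c_1>0$ such that, for all sufficiently large $N$,*
$$N^{c_0\log N/\log\log N}\ \le\ M(N)\ \le\ N^{c_1\log N/\log\log N}.$$
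*The lower bound already holds for a suitable fixed set of Odd's edges.*

The circuits may have any depth and may depend arbitrarily on the fixed data. We make no claim about the time needed to construct the circuits in the upper bound. Apart from positional determinacy [6], the proof is self-contained.

**Where the exponent comes from.** A small monotone circuit has to keep track of progress along a play, using an order that is shared between a certificate for Even and a certificate for Odd. It can name one priority at a cost of about $\log N$ bits. For a comparable cost, it can keep revisable guesses about the order of $(\log N)^{\Theta(1)}$ large parts of the game. Both proofs divide the game recursively into that many parts. There are $\Theta(\log N/\log\log N)$ levels, and each costs $\Theta(\log N)$ bits.

### 1.1 Consequences

By [15], the functions in Theorem 1 have polynomial-size circuits when negation is allowed. Parity games therefore separate monotone from general computation, as do perfect matching [17] and Tardos's function [20]. For parity games the monotone cost is now determined up to a polynomial.

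The theorem also limits reductions to safety games. Suppose a safety game on $T$ fixed vertices always has the same winner as the parity game, and each of its edge bits is a constant or an input bit. Unrolling its fixed-point computation gives a monotone circuit of size $O(T^3)$. Hence $T\ge N^{\Omega(\log N/\log\log N)}$ in the worst case, however the safety game was designed.

Likewise, no Datalog program that uses Even's edges only positively can define her winning region. This remains true with arbitrary built-in relations that do not depend on her edges, since such a program unrolls into a monotone circuit of polynomial size.

### 1.2 Earlier approaches to the quasipolynomial barrier

**Separating automata.** Bojańczyk and Czerwiński [2] presented the algorithm of [3] as a product of the game with a safety automaton. Czerwiński, Daviaud, Fijalkow, Jurdziński, Lazić and Parys [5] proved that the automata required by this approach contain universal trees, and so have $N^{\Omega(\log N)}$ states. Colcombet, Fijalkow, Gawrychowski and Ohlmann [4] developed the corresponding theory of universal graphs. These are the closest earlier lower bounds. They concern one way of building a monotone circuit, and Theorem 1 shows that their exponent does not extend to all monotone circuits. We know of no earlier superpolynomial lower bound for parity games in that model, and no earlier monotone circuits of size $N^{o(\log N)}$.

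**Communication and lifting.** Karchmer and Wigderson [12] related monotone circuits to a communication problem. Razborov [18] extended the relation to circuit size through local search, and Sokolov [19] simplified it. Our upper bound uses this correspondence.

For the lower bound we hide vertices among many copies, following Raz and McKenzie [16]. Section 5 adapts the lifting arguments of Garg, Göös, Kamath and Sokolov [7] and of Lovett, Meka, Mertz, Pitassi and Zhang [13]. It uses the dense restrictions of [8] and the spread families of [1]. Göös, Maystre, Risse and Sokolov [9] lifted a different nested principle, the bracket principle, to obtain tradeoffs between size and depth.

In our games the comparisons between priorities need separate treatment. The construction of Section 3 and the switching argument of Section 4 supply it.

**Contents**

1. Introduction
2. An order that neither player knows
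3. Centers and satellites
4. Finding another step down
5. Records at a gate
6. Descending through the circuit
7. A matching circuit
8. Further questions

## 2 An order that neither player knows

Give Alice an input won by Even and Bob an input won by Odd. By monotonicity, some bit is one for Alice and zero for Bob. Call it a *distinguishing bit*. They can find one by playing their winning strategies against each other.

### 2.1 Adding two progress measures

Index the coordinates of $\mathbb Z^d$ by priorities. Order vectors lexicographically, with the largest coordinate most significant. Write $z\ge_p z'$ for the comparison that uses only coordinates $p,\dots,d$. Let $\operatorname{lead}(z)$ be the largest index of a nonzero entry, with $\operatorname{lead}(0)=0$.

A step from $z$ to $z'$ with priority $p$ is *Even-safe* if $z\ge_p z'$, with strict inequality when $p$ is odd. It is *Odd-safe* if $z\ge_p z'$, with strict inequality when $p$ is even. These are the usual conditions on progress measures [10].

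Consider an infinite walk of Even-safe steps among finitely many vectors. Its largest recurring priority $p$ is even. Otherwise the truncation to coordinates at least $p$ would eventually never increase, and would decrease infinitely often. The symmetric statement holds for Odd.

**Lemma 2.1.** *Let $\mu,\mu'$ be supported on odd coordinates and $\nu,\nu'$ on even coordinates.*

1. *If one priority makes the step from $\mu$ to $\mu'$ Even-safe and the step from $\nu$ to $\nu'$ Odd-safe, then $\mu+\nu>\mu'+\nu'$.*
2. *Suppose $d$ is even and $\mu\ne\mu'$. There is a priority $p(\mu,\mu')$, independent of $\nu,\nu'$, that makes the first step Even-safe and makes the second Odd-safe whenever $\mu+\nu>\mu'+\nu'$.*

*Proof.* For the first assertion, truncate both differences at the given priority. Both are lexicographically nonnegative and one is positive, so their sum is positive.

For the second, put $\ell=\operatorname{lead}(\mu-\mu')$, which is odd. Take $p=\ell$ if $\mu>\mu'$, and $p=\ell+1$ otherwise. The first step is Even-safe in both cases. Above $\ell$, the two sums differ only through $\nu$ and $\nu'$. Thus $\mu+\nu>\mu'+\nu'$ implies $\nu\ge_{\ell+1}\nu'$, strictly if $\mu<\mu'$. Since $\nu_\ell=\nu'_\ell=0$, the second step is Odd-safe. □

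### 2.2 Two ways to stop a cycle

This subsection is a guide to the lower bound, and no proof depends on it.

A gate accepts a set of Alice's inputs and rejects a set of Bob's. It cannot prevent either input from being replaced by another member of its set. We use such replacements to make the order on $\mu+\nu$ appear to have no bottom.

Consider one *center* and $R$ *satellites*. Alice gives satellite $j$ a height $a_j$ and Bob gives it a height $b_j$. The satellite lies below the center exactly when $a_j\ge b_j$. From the center, we change the inputs so that $a_j=b_j$ for some $j$, and step down to that satellite. Then we decrease $a_j$ and step down to the center again.

To prevent the first move, the two sets must exclude a tie at every satellite. That costs about $R$ bits of information. To prevent the second, $a_j$ must be the least value available to Alice. That is as rare as one prescribed height.

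We nest this construction to depth $H$, with $R$ comparable to the bit length of a height. The game has $(R+1)^H$ leaves, and stopping the cycle at every level costs $\Omega(RH)$ bits. The lower bound comes from $R\approx\log N$ and $H\approx\log N/\log\log N$.

## 3 Centers and satellites

Let $\lambda$ be a sufficiently large integer, and set
$$q=2^\lambda,\qquad R=6\lambda,\qquad k=\Big\lfloor\frac{\lambda}{20\log(R+1)}\Big\rfloor,\qquad H=20k,\qquad m=q^{12}.$$
Sections 3–6 prove the following statement.

**Theorem 2 (Lower bound).** *For all sufficiently large $\lambda$, there is a game with at most $q^{19}$ vertices, priorities at most $q^4$, and fixed edges for Odd, such that every monotone circuit deciding its winner from Even's edges has more than $q^k$ gates.*

Take $\lambda=\lfloor(\log N)/19\rfloor$ and add isolated vertices. Since $k\lambda=\Omega(\lambda^2/\log\lambda)$, this gives the lower bound in Theorem 1.

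### 3.1 The hidden order

The *leaves* are the words in $\Lambda=\{0,\dots,R\}^H$, so $|\Lambda|\le q$. The *nodes* are the words of length less than $H$. There are $(|\Lambda|-1)/R$ nodes. At a node $w$, the child $w0$ is the center and $w1,\dots,wR$ are the satellites. The *branching node* of two distinct leaves is their longest common prefix.

A *height assignment* $a$ gives a number $a_{w,j}\in[q^3]$ to each node $w$ and each $j\in[R]$. Put
$$d=H(2q^3+2)\le q^4,\qquad o_r=(H-r)(2q^3+2).$$
For height assignments $a,b$ and a leaf $c$, define vectors $\mu_a(c),\nu_b(c)\in\mathbb Z^d$ as follows. Each prefix $wj$ of $c$ with $j\ne0$, of length $r$, contributes
$$j\,e_{o_r+1}-e_{o_r+2a_{w,j}+1}\quad\text{to }\mu_a(c),\qquad e_{o_r+2b_{w,j}}\quad\text{to }\nu_b(c).$$
Here $e_p$ is the unit vector at coordinate $p$. Thus $\mu_a$ uses only odd coordinates and $\nu_b$ only even coordinates. Write $c\succ c'$ when $\mu_a(c)+\nu_b(c)>\mu_a(c')+\nu_b(c')$.

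**Lemma 3.1.** *The map $\mu_a$ is injective, and $\succ$ is a strict total order on the leaves. The comparison of two leaves depends only on the heights at their branching node. If $c$ begins with $w0$ and $c'$ with $wj$, where $j\ne0$, then $c\succ c'$ exactly when $a_{w,j}\ge b_{w,j}$.*

*Proof.* Different prefix lengths use disjoint bands of coordinates, and shorter prefixes use higher bands. Suppose two leaves first differ in letter $r$. Their vectors agree in the earlier bands and differ at $o_r+1$. Band $r$ therefore decides their order. For a center and a satellite, the entry $-1$ at $o_r+2a_{w,j}+1$ dominates the entry $+1$ at $o_r+2b_{w,j}$ exactly when $a_{w,j}\ge b_{w,j}$. □

### 3.2 The game

Place $k+1$ *tokens* over each leaf. Let $V$ be the set of tokens, so $|V|\le q^2$. Write $\bar u$ for the leaf under $u$, and fix a token $v_0$ over $0^H$. Each token has $m$ copies. The game has four kinds of vertices.

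- The starting vertex belongs to Even. Its possible edges lead to $(v_0,i)$ for $i\in[m]$.
- A copy $(u,i)\in V\times[m]$ belongs to Odd. It has an edge to $(u,i,v)$ for every token $v$ with $\bar v\ne\bar u$.
- The vertex $(u,i,v)$ belongs to Even. Its possible edges lead to $[v,i',p]$ for $i'\in[m]$ and $p\in[d]$.
- The vertex $[v,i',p]$ belongs to Odd and has one edge, to $(v,i')$.

The vertex $[v,i',p]$ has priority $p$. All others have priority one. There are at most $1+q^{14}+q^{16}+q^{18}\le q^{19}$ vertices. The input bits are the possible edges of Even listed above.

**Inputs won by Even.** Take a height assignment $a$ and a choice of copies $\xi\in[m]^V$. The input $P(a,\xi)$ contains the starting edge to $(v_0,\xi_{v_0})$. For each pair with $\bar u\ne\bar v$, it also contains
$$(u,\xi_u,v)\longrightarrow\big[v,\ \xi_v,\ p(\mu_a(\bar u),\mu_a(\bar v))\big],$$
with the priority from Lemma 2.1. It contains no other edge of Even. Every play is infinite and follows Even-safe steps of $\mu_a$. Hence Even wins.

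**Inputs won by Odd.** Take a height assignment $b$ and a *table* $s:V\times[m]\to V$. Call $(u,i)$ *live* if $s(u,i)$ lies over a different leaf from $u$. The input $Q(b,s)$ contains the following edges of Even.

- The starting edge to $(v_0,i)$ is present when that copy is live.
- If $s(u,i)\ne v$, every possible edge from $(u,i,v)$ is present.
- If $s(u,i)=v$, the edge to $[v,i',p]$ is present when $(v,i')$ is live and the step from $\nu_b(\bar u)$ to $\nu_b(\bar v)$ with priority $p$ is Odd-safe.

Let Odd follow the table. The play then visits only live copies. Either Even runs out of moves, or the play follows Odd-safe steps of $\nu_b$ forever. Hence Odd wins.

## 4 Finding another step down

Let $Z$ be a set of height assignments and $F$ a set of *frozen* nodes. Order the nodes by putting $F$ first and the rest by increasing length, with a fixed rule for ties. For $z\in Z$, define
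$$Z_{w,j}(z)=\{z'_{w,j}:z'\in Z\text{ agrees with }z\text{ at every node before }w\}.$$
Call $w$ *exceptional* for $z$ in $(Z,F)$ if one of the following holds.

- For some $j$, the height $z_{w,j}$ is the least element of $Z_{w,j}(z)$.
- For at least $R/2$ indices $j$, the set $Z_{w,j}(z)$ has at most $q^3/2$ elements.

**Lemma 4.1.** *The members of $Z$ with at least $h$ exceptional nodes form at most a fraction $q^{-h}$ of all height assignments.*

*Proof.* Reveal a uniformly random assignment $z$ node by node. When $w$ is reached, the sets $Z_{w,j}(z)$ are already determined, unless membership in $Z$ has been ruled out. The first condition then has probability at most $R/q^3$. If the second condition holds, membership in $Z$ requires $z_{w,j}\in Z_{w,j}(z)$ for every $j$. This has probability at most $2^{-R/2}=q^{-3}$.

For any $h$ specified nodes, the probability that $z\in Z$ and all of them are exceptional is therefore at most $((R+1)/q^3)^h$. There are fewer than $q/R$ nodes. A union bound gives $(2/q^2)^h\le q^{-h}$. □

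Call a leaf *tight* for $(a,b)$ if $a_{w,j}=b_{w,j}$ for each of its prefixes $wj$ with $j\ne0$. The leaf $0^H$ is always tight.

**Lemma 4.2 (Switching).** *Let $|F|\le2k+1$. Suppose $a\in A$ and $b\in B$ have fewer than $9k$ exceptional nodes in $(A,F)$ and $(B,F)$, respectively. Let $c$ be tight for $(a,b)$. Then there are $a'\in A$ and $b'\in B$, agreeing with $a$ and $b$ at the nodes of $F$, and a leaf $c'$ that is tight for $(a',b')$ and satisfies $c\succ c'$ in the order of $(a',b')$.*

*Proof.* At most $(2k+1)+2(9k-1)<H$ nodes are frozen or exceptional for one of the two assignments. Choose a proper prefix $w$ of $c$ that is neither. We will keep all heights at nodes before $w$. These nodes include $F$ and every proper prefix of $w$.

Suppose $c$ begins with $w0$. Fewer than $R/2$ indices have a small set on each side. For some $j$, both $A_{w,j}(a)$ and $B_{w,j}(b)$ therefore have more than $q^3/2$ elements, and they intersect. Choose $a',b'$ with $a'_{w,j}=b'_{w,j}$, and put $c'=wj0\cdots0$.

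Suppose instead that $c$ begins with $wj$, where $j\ne0$. Tightness gives $a_{w,j}=b_{w,j}$. This height is not the least in $A_{w,j}(a)$, so we can choose $a'$ with $a'_{w,j}<b_{w,j}$. Put $b'=b$ and $c'=w0\cdots0$.

In both cases $c'$ is tight, and Lemma 3.1 gives $c\succ c'$. □

## 5 Records at a gate

Suppose, for a contradiction, that a monotone circuit with $S\le q^k$ gates decides the game. We first show that each gate can be treated as depending on the copies of at most $k$ tokens.

### 5.1 Cores

Put $\kappa=q^6$, so $m=\kappa^2$. A nonempty family $\mathcal F\subseteq[m]^V$ is *spread around* a partial choice $\alpha$ if every member extends $\alpha$ and the following holds. For each set $T$ of tokens outside $\operatorname{dom}\alpha$, no choice on $T$ is shared by more than a fraction $\kappa^{-|T|}$ of $\mathcal F$.

Every set $Z\subseteq[m]^V$ of density at least $\kappa^{-k}$ contains a family spread around a choice on at most $k$ tokens. To see this, take $\alpha$ with a largest possible domain $I$ such that at least a fraction $\kappa^{-|I|}$ of $Z$ extends $\alpha$. The extensions are spread by maximality. Their density is at least $\kappa^{-k-|I|}$ and at most $\kappa^{-2|I|}$, so $|I|\le k$.

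**Lemma 5.1.** *For each height assignment $a$, there is a set $\Omega_a\subseteq[m]^V$ of density at least $1/2$ with the following property. Call a choice $\alpha$ on at most $k$ tokens a* core *of the gate $g$ at $a$ if*
$$\{\xi\in\Omega_a:g(P(a,\xi))=1\}$$
*contains a family spread around $\alpha$. Then each $\xi\in\Omega_a$ with $g(P(a,\xi))=1$ extends a core of $g$ at $a$.*

*Proof.* Start with $\Omega_a=[m]^V$. While some pair $(g,\xi)$ violates the conclusion, delete $\xi$ and charge it to $g$.

The choices charged to $g$ contain no family spread around a choice on at most $k$ tokens. Indeed, the first member of such a family to be deleted would still have extended a core at that time. Thus each gate is charged density less than $\kappa^{-k}$. The total is at most $S\kappa^{-k}\le1/2$. □

The set $\Omega_a$ is itself spread around the empty choice, because $2m^{-|T|}\le\kappa^{-|T|}$ for nonempty $T$. The empty choice is therefore a core of the output gate at every $a$. Also, a core of an AND gate is a core of both its children.

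### 5.2 One table for every OR gate

At an OR gate we pass to a new core, and we need control over its table entries. Let $C$ be a set of tokens, $c'$ a leaf, and $J$ a set of at most $k$ tokens. Let $z(c',J)$ be the first token over $c'$ outside $J$. Define
$$f_{C,c',J}(u)=\begin{cases}z(c',J),&u\in C,\\ u,&u\notin C.\end{cases}$$

**Lemma 5.2.** *There is a table $s$ with the following property. Let $\alpha$ be a core of an OR gate at $a$, with domain $I$. For every $C$ and $c'$, one of the gate's children has a core $\beta$ at $a$, with domain $J$, such that*
$$\beta_u=\alpha_u\quad(u\in J\cap I),\qquad s(u,\beta_u)=f_{C,c',J}(u)\quad(u\in J\setminus I).$$

*Proof.* Fix $a$, the gate, $\alpha$, $C$ and $c'$. Fix a spread family $\mathcal F$ witnessing that $\alpha$ is a core. Each $\xi\in\mathcal F$ is accepted by a child, and so extends a core of that child. Choose one, write $J(\xi)$ for its domain, and put
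$$E_\xi=\{(u,\xi_u,f_{C,c',J(\xi)}(u)):u\in J(\xi)\setminus I\}.$$
It suffices that the graph of $s$ contain some $E_\xi$. Each of these sets has at most $k$ elements. For uniform $\xi\in\mathcal F$, spreadness gives $\Pr(T\subseteq E_\xi)\le\kappa^{-|T|}$ for every set $T$ of triples.

First include each triple of $V\times[m]\times V$ independently with probability $\pi=q^{-5}$, obtaining a set $W$. Define
$$Z=\mathbb E_\xi\big[\pi^{-|E_\xi|}\mathbf 1_{\{E_\xi\subseteq W\}}\big].$$
Then $\mathbb EZ=1$, and
$$\mathbb EZ^2=\mathbb E_{\xi,\xi'}\,\pi^{-|E_\xi\cap E_{\xi'}|}\le\mathbb E_\xi\sum_{T\subseteq E_\xi}(\pi\kappa)^{-|T|}\le(1+1/q)^k\le2.$$
By Cauchy–Schwarz, $W$ contains some $E_\xi$ with probability at least $1/2$. The union of $q^3$ independent samples fails with probability at most $2^{-q^3}$. It includes each triple with probability at most $q^{-2}\le1/|V|$.

Now turn this random set into a random table, one copy at a time, as in McDiarmid's coupling [14]. At $(u,i)$, replace its random set of third coordinates by one uniform token. Each $E_\xi$ uses at most one triple at this copy. Given the other copies, success is therefore either certain or equivalent to meeting a fixed set $U\subseteq V$. The latter event had probability at most $|U|/|V|$, and now has exactly that probability. A uniform table thus also fails with probability at most $2^{-q^3}$.

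The number of choices of $a$, the gate, $\alpha$, $C$ and $c'$ is at most
$$q^{3q}\cdot q^k\cdot(m+1)^{q^2}\cdot2^{q^2}\cdot q<2^{q^3}.$$
Some table succeeds for all of them. □

Fix this table. The *record* of a core $\alpha$ is the partial map $u\mapsto s(u,\alpha_u)$ on $\operatorname{dom}\alpha$. There are at most $(|V|^2+1)^k\le q^{5k}$ records.

## 6 Descending through the circuit

*Proof of Theorem 2.* Number the gates $g_1,\dots,g_S$, with children before their parents and the output last. For a record $\rho$, put
$$A_{t,\rho}=\{a:g_t\text{ has a core at }a\text{ with record }\rho\},\qquad B_t=\{b:g_t(Q(b,s))=0\}.$$

**Removing exceptional assignments.** Let $X_0$ and $Y_0$ contain all height assignments. Obtain $X_t$ from $X_{t-1}$ by deleting every assignment that has at least $9k$ exceptional nodes in $(A_{t,\rho}\cap X_{t-1},F)$, for some record $\rho$ and some set $F$ of at most $2k+1$ nodes. Define $Y_t$ in the same way from $B_t\cap Y_{t-1}$.

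There are at most $q^{2k+1}$ choices of $F$. By Lemma 4.1, the total fraction deleted on either side is at most
$$q^k\cdot q^{5k}\cdot q^{2k+1}\cdot q^{-9k}=q^{1-k}<1.$$
Thus $X_S$ and $Y_S$ are nonempty.

**The invariant.** The *committed tokens* of a record $\rho$ are $v_0$, together with $u$ and $\rho(u)$ whenever $\rho(u)\ne u$. There are at most $2k+1$ of them. We walk from the output toward the inputs. At $g_t$ we maintain a record $\rho$, assignments $a,b$, and a leaf $c$ with these properties.

1. We have $a\in A_{t,\rho}\cap X_t$ and $b\in B_t\cap Y_t$, and $c$ is tight for $(a,b)$.
2. Every committed token $u$ satisfies $\bar u\succeq c$.
3. Every committed token $u\in\operatorname{dom}\rho$ satisfies $\bar u\succ\overline{\rho(u)}$.

At the output, take the empty record, any $a\in X_S$ and $b\in Y_S$, and $c=0^H$.

**One step.** Suppose $g_t$ is an AND or OR gate. Let $C$ be the committed tokens. Freeze the branching nodes of all pairs among $c$ and the leaves under $C$. These are at most $2k+2$ leaves, so at most $2k+1$ nodes are frozen.

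Apply Lemma 4.2 to $A_{t,\rho}\cap X_{t-1}$ and $B_t\cap Y_{t-1}$. Its hypotheses hold because $a\in X_t$ and $b\in Y_t$. We obtain $a',b'$ and a tight leaf $c'$. By Lemma 3.1, freezing has preserved properties 2 and 3. In the new order we therefore have
$$\bar u\succeq c\succ c'\qquad(u\in C).\tag{6.1}$$
Moreover, $a'\in X_{t'}$ and $b'\in Y_{t'}$ for every $t'<t$.

If $g_t$ is an AND gate, move to a child that rejects $Q(b',s)$. Every core of $g_t$ at $a'$ is a core of that child. The invariant holds with $\rho,a',b',c'$.

If $g_t$ is an OR gate, both children reject $Q(b',s)$. Take a core of $g_t$ at $a'$ with record $\rho$, and apply Lemma 5.2 with $C$ and $c'$. Move to the child it supplies. Let $\rho'$ be the new record, $J$ its domain, and $z=z(c',J)$. The record $\rho'$ agrees with $\rho$ where both are defined. Each other token of $J$ is sent to $z$ if it lies in $C$, and to itself otherwise.

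The committed tokens of $\rho'$ lie in $C\cup\{z\}$, which gives property 2 for $c'$. Since $z\notin J$, every committed token in $J$ belongs to $C$. For such a token, property 3 is either inherited from $\rho$ or follows from (6.1).

**The last gate.** The walk ends at a gate with no children. That gate is not a constant, because it accepts one input and rejects another. It is therefore the bit of an edge $e$ that is absent from $Q(b,s)$. Take a core $\alpha$ at $a$ with record $\rho$. The edge $e$ is present in $P(a,\xi)$ for every $\xi$ in a family spread around $\alpha$. Any token whose copy is constant on this family lies in $\operatorname{dom}\alpha$.

If $e$ is the starting edge to $(v_0,i)$, it follows that $\alpha_{v_0}=i$. Property 3 makes this copy live. Then $e$ is present in $Q(b,s)$, a contradiction.

Otherwise $e$ leads from $(u,i,v)$ to $[v,i',p]$. Now $\alpha_u=i$, $\alpha_v=i'$, and $p=p(\mu_a(\bar u),\mu_a(\bar v))$. Since $e$ is absent from $Q(b,s)$, we have $\rho(u)=s(u,i)=v$. Both $u$ and $v$ are therefore committed. Property 3 at $v$ makes $(v,i')$ live. Property 3 at $u$ gives $\bar u\succ\bar v$, so the step with priority $p$ is Odd-safe by Lemma 2.1. Again $e$ is present in $Q(b,s)$, a contradiction. □

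## 7 A matching circuit

We now consider an arbitrary game on $N$ vertices, and reset the parameters to
$$d=N,\qquad L=\lceil\log(N+2)\rceil,\qquad R=\lceil L^{1/5}\rceil.$$

**Theorem 3 (Upper bound).** *For every choice of owners, priorities in $[N]$ and starting vertex, the winner is computed by a monotone circuit of size $2^{O(L^2/\log L)}$.*

### 7.1 Following the play

Alice fixes a positional strategy that wins throughout Even's winning region in her input. Restrict the game to this region and this strategy. For odd $p$, let $\mu_p(v)$ be the largest number of visits to priority $p$ on a walk from $v$ that meets no larger priority. If there is no such walk, or if $p$ is even, set $\mu_p(v)=0$.

No cycle in the restricted game has odd largest priority, so these numbers are at most $N$. Each edge is an Even-safe step for $\mu$, with the priority of its tail. Bob defines $\nu$ symmetrically from his input.

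Suppose $v$ lies in both regions, as the starting vertex does. The party holding the strategy of its owner announces the next edge $v\to v'$. If that edge is absent from the other input, its bit is distinguishing. Otherwise $v'$ also lies in both regions, and Lemma 2.1 gives
$$\mu(v)+\nu(v)>\mu(v')+\nu(v').\tag{7.1}$$

### 7.2 Shrinking one set by a factor $R$

Suppose Alice holds a nonempty set $S$ of her vectors and Bob a nonempty set $T$ of his. For $i\in[R]$, let $s_i$ be the element of $S$ of rank $\lceil i|S|/R\rceil$. An interval of $S$ containing no $s_i$ has fewer than $|S|/R$ elements. Alice's *list* consists of the $R^2$ numbers $\operatorname{lead}(s_i-s_{i'})$. Define $t_j$ and Bob's list in the same way.

**Lemma 7.1.** *Given $S$ and $T$, each $(\mu,\nu)\in S\times T$ has a* key *of $O(L)$ bits with the following properties.*

1. *In a fixed order on keys, the key is nondecreasing in $\mu+\nu$.*
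2. *From a key, Alice and Bob separately determine subsets $S'\subseteq S$ and $T'\subseteq T$ whose product contains every pair with that key. Each key declares one of three outcomes: $|S'|<|S|/R$, or $|T'|<|T|/R$, or both subsets are singletons. The declaration is true whenever some pair has that key.*
3. *Given the outcomes of all comparisons between the two lists, the parties can compute the key with $O(L)$ bits of communication.*

*Proof.* Call the $R^2$ vectors $s_i+t_j$ *pivots*, and put $\phi=\mu+\nu$. Let $n$ count the pivots that are at most $\phi$. Let $p^-$ be the largest such pivot and $p^+$ the smallest remaining pivot. Put $\ell^\pm=\operatorname{lead}(\phi-p^\pm)$, using $d+1$ when the pivot does not exist.

The number $\ell=\min(\ell^-,\ell^+)$ is the least value of $\operatorname{lead}(\phi-p)$ over all pivots. Choose indices $(i,j)$ of a neighboring pivot attaining it, using a fixed tie rule. The key is
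$$(n,\ \ell^-,\ -\ell^+,\ \phi_\ell,\ i,\ j),$$
ordered lexicographically from the left, with $\phi_0=0$.

As $\phi$ increases, $n$ cannot decrease. While $n$ is constant, $\ell^-$ cannot decrease and $\ell^+$ cannot increase. While all three are constant, $(i,j)$ is constant and $\phi$ agrees with that pivot above $\ell$. Then $\phi_\ell$ cannot decrease. This proves the first property.

Let $S'$ contain the vectors of $S$ that agree with $s_i$ above $\ell$ and, if $\ell$ is odd, have entry $\phi_\ell$ at $\ell$. Define $T'$ symmetrically, with the extra condition when $\ell$ is positive and even. The supports are disjoint, so $\mu\in S'$ and $\nu\in T'$.

If $\ell=0$, both subsets are singletons. If $\ell$ is odd, the interval $S'$ contains no sample $s_{i'}$. Otherwise the pivot $s_{i'}+t_j$ would agree with $\phi$ at $\ell$ and above, contradicting the minimality of $\ell$. The even case is symmetric. This proves the second property.

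For the third, Alice announces an index $i_*$ minimizing $\operatorname{lead}(\mu-s_{i_*})$, together with the minimum $e$. For every $i$,
$$\operatorname{lead}(\mu-s_i)=\max\{e,\operatorname{lead}(s_{i_*}-s_i)\}.$$
For each $i$ she announces which term attains the maximum, and the sign of $\mu-s_i$. Bob does the same, with minimum $e'$. Alice then compares her $R$ numbers with $e'$, and Bob compares his with $e$. All of this takes $O(L+R)$ bits.

Every comparison between $\operatorname{lead}(\mu-s_i)$ and $\operatorname{lead}(\nu-t_j)$ has now been announced or is a comparison between the lists. Hence the sign of $\phi-s_i-t_j$ is known for every pivot. The comparisons between the lists also determine the order of the pivots, since the samples are sorted. The parties thus know $n$ and the indices of both neighbors. They exchange $O(L)$ further bits to obtain $\ell^-$, $\ell^+$ and $\phi_\ell$. □

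### 7.3 Guesses that can only improve

Storing both lists would take too many bits. We store guesses about their comparisons instead, using the standard decision list for comparing two binary numbers.

For two $L$-bit numbers, a *guess* is either empty or specifies a position $j\in[L]$ and opposite values for their bits there. Larger positions are more significant. A nonempty guess has weight $j$ and predicts that the number with a one at $j$ is larger. The empty guess has weight zero and predicts equality.

A guess is *admissible* if its specified bits are correct. Each party can check its own half of this condition. The *exact* guess uses the most significant differing position, or is empty for equal numbers. Its prediction is correct, and every other admissible guess has smaller weight.

Let $\gamma$ be a collection of guesses for all $R^4$ comparisons between the lists, and let $|\gamma|$ be its total weight. It takes $O(R^4\log L)=O(L)$ bits. Write $\Pi_\gamma$ for the protocol of Lemma 7.1 run on these predictions. If they are wrong, it may return any key, within the same communication bound.

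### 7.4 Assembling the circuit

*Proof of Theorem 3.* A *state* consists of a vertex $v$ and a sequence of *phases*. Phase $h$ specifies guesses $\gamma_h$ and a transcript of $\Pi_{\gamma_h}$, ending in a key $K_h$. Let $S_0$ and $T_0$ be all the vectors of Alice and Bob. The successive keys determine subsets $S_h$ and $T_h$. A key that declares singletons is *final*, and no phase follows it.

Alice *agrees* with a state if $v$ is in her region and the following hold in every phase $h$.

- Her half of $\gamma_h$ is admissible for the list of $S_{h-1}$.
- Her messages in the transcript are correct for $S_{h-1}$ and $\mu(v)$.
- We have $\mu(v)\in S_h$, and any declaration of $K_h$ about $S_h$ is true.

Bob's conditions are symmetric. The pairs of inputs on which both agree form a rectangle, that is, a product of a set of Alice's inputs with a set of Bob's.

Each nonfinal phase shrinks one of the two sets by a factor $R$. A state with a nonempty rectangle therefore has at most $2\log_RN+1=O(L/\log L)$ phases. There are $2^{O(L^2/\log L)}$ such states.

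Compare states lexicographically by their sequences of pairs $(-|\gamma_h|,K_h)$, counting a proper extension as smaller than its prefix. We give a protocol that starts from an agreed state and finds either a distinguishing bit or a smaller agreed state.

**Extending a state.** If there is no final key, the parties exchange their current lists. They compute the exact guesses and append the resulting phase for $v$. Both agree with the extension by Lemma 7.1.

**Moving to the next vertex.** If the last key is final, they take one step of the play. Unless this reveals a distinguishing bit, they reach a vertex $v'$ satisfying (7.1). For $h=1,2,\dots$, they run $\Pi_{\gamma_h}$ on the vectors of $v'$. They continue as long as it returns $K_h$ and these vectors lie in $S_h\times T_h$. They must stop at some phase $h$. Otherwise the final singletons would give $v$ and $v'$ the same vectors.

At phase $h$ they exchange their lists, compute the exact guesses $\gamma'$, and run $\Pi_{\gamma'}$ to obtain the true key $K'$ of $v'$. The new state has vertex $v'$, the earlier phases with their new transcripts, and this phase at the end. Both parties agree with it.

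If $\gamma'\ne\gamma_h$, then $|\gamma'|>|\gamma_h|$ and the new state is smaller. If $\gamma'=\gamma_h$, then $K_h$ is the true key of $v$. In that case $K'\ne K_h$, since otherwise Lemma 7.1 would have let $v'$ pass phase $h$. By (7.1) and monotonicity of keys, $K'<K_h$. The new state is again smaller.

Each of these protocols exchanges the lists only once. Its total communication is $O(L^2/\log L+R^2L)=O(L^2/\log L)$.

**From rectangles to gates.** A circuit *separates* a rectangle if it accepts Alice's side and rejects Bob's. Process the states in increasing order. The protocol of a state splits its rectangle into $2^{O(L^2/\log L)}$ pieces. Each piece is empty, has a common distinguishing bit, or lies in the rectangle of a smaller state. It is therefore separated by a constant, an input bit, or a gate already built.

Combine these separators along the protocol tree, using OR where Alice speaks and AND where Bob speaks. This separates the rectangle of the state. The state consisting of the starting vertex and no phases contains every pair of inputs, so its gate computes the winner. The total size is $2^{O(L^2/\log L)}$. This proves Theorem 3 and completes the proof of Theorem 1. □

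## 8 Further questions

Our lower bound concerns Boolean gates. A monotone real gate defines a nested family of accepted sets, and it can make an exact comparison of two heights in one step. The pruning in Section 6 does not handle such gates. Do parity games have monotone real circuits of polynomial size?

The constants in the two exponents of Theorem 1 have not been optimized. Does $\log M(N)\cdot\log\log N/(\log N)^2$ converge?

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, *Improved bounds for the sunflower lemma*, Ann. of Math. (2) **194** (2021), 795–815.

[2] M. Bojańczyk and W. Czerwiński, *An automata toolbox*, lecture notes, University of Warsaw, 2018.

[3] C. S. Calude, S. Jain, B. Khoussainov, W. Li, and F. Stephan, *Deciding parity games in quasi-polynomial time*, SIAM J. Comput. **51** (2022), STOC17-152–STOC17-188.

[4] T. Colcombet, N. Fijalkow, P. Gawrychowski, and P. Ohlmann, *The theory of universal graphs for infinite duration games*, Log. Methods Comput. Sci. **18** (2022); arXiv:2104.05262.

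[5] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, and P. Parys, *Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games*, Proc. SODA 2019.

[6] E. A. Emerson and C. S. Jutla, *Tree automata, mu-calculus and determinacy*, Proc. FOCS 1991.

[7] A. Garg, M. Göös, P. Kamath, and D. Sokolov, *Monotone circuit lower bounds from resolution*, Theory Comput. **16** (2020).

[8] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, *Rectangles are nonnegative juntas*, SIAM J. Comput. **45** (2016).

[9] M. Göös, G. Maystre, K. Risse, and D. Sokolov, *Supercritical tradeoffs for monotone circuits*, arXiv:2411.14268 (2024).

[10] M. Jurdziński, *Small progress measures for solving parity games*, Proc. STACS 2000.

[11] M. Jurdziński and R. Lazić, *Succinct progress measures for solving parity games*, Proc. LICS 2017.

[12] M. Karchmer and A. Wigderson, *Monotone circuits for connectivity require super-logarithmic depth*, SIAM J. Discrete Math. **3** (1990).

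[13] S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang, *Lifting with sunflowers*, Proc. ITCS 2022.

[14] C. McDiarmid, *Clutter percolation and random graphs*, Math. Programming Stud. **13** (1980).

[15] OpenAI, *Strongly polynomial linear programming*, preprint, November 24, 2026.

[16] R. Raz and P. McKenzie, *Separation of the monotone NC hierarchy*, Combinatorica **19** (1999).

[17] A. A. Razborov, *Lower bounds on monotone complexity of the logical permanent*, Math. Notes **37** (1985).

[18] A. A. Razborov, *Unprovability of lower bounds on circuit size in certain fragments of bounded arithmetic*, Izv. Math. **59** (1995).

[19] D. Sokolov, *Dag-like communication and its applications*, Proc. CSR 2017.

[20] É. Tardos, *The gap between monotone and non-monotone circuit complexity is exponential*, Combinatorica **8** (1988).
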